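# The Price of Decidability in the Intrinsic Complexity of Language Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Sharma showed that Wiehagen's self-referential class is strongly equivalent to the pattern languages. Jain, Kinber, and Wiehagen later found an indexed family that is strongly complete for identification in the limit. In both cases undecidable languages are exchanged for decidable ones at no cost. We determine the worst-case cost of this exchange under a mind change bound.

Let $\mathbf{TxtEx}[A]$ consist of the classes identifiable from text with a mind change counter in the recursive well-ordering $A$. We prove that $\mathbf{TxtEx}[B]$ contains a class of recursive languages strongly hard for $\mathbf{TxtEx}[A]$ if and only if $\mathbf{TxtEx}[\omega\cdot A]\subseteq\mathbf{TxtEx}[B]$. Consequently, a nonzero recursive ordinal has a presentation whose level contains a strongly complete class of recursive languages if and only if it has the form $\omega^\omega\cdot\gamma$. No finite mind change bound admits such a class.

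We also construct a subclass of Wiehagen's class that is not even weakly equivalent to any class of recursive languages.

## 1 Introduction

This paper asks whether the hardest learning problems of a given kind can be posed using only decidable languages. Hardness is measured by the reductions of Jain and Sharma [15], who extended the work of Freivalds, Kinber, and Smith [11] from functions to languages. A weak reduction translates texts for one class into texts for another, and translates conjectures back. The reduction is strong if the language produced depends only on the language presented.

Three classes illustrate the question.

$SINGLE=\{\{n\}\mid n\in N\}$.

$SELF=\{L\neq\emptyset\mid \text{every element of } L \text{ is a grammar for } L\}$.

$WIEHAGEN=\{L\neq\emptyset\mid \text{the least element of } L \text{ is a grammar for } L\}$.

Although $WIEHAGEN$ contains undecidable languages, it is strongly equivalent to two decidable classes [15]. These are $COINIT$, the nonempty final segments of $N$, and $PATTERN$, Angluin's pattern languages [4]. Something similar happens at the top of the degree structure. The strongly complete class of [15] is assembled from all learning machines, but Jain, Kinber, and Wiehagen [14] showed that initial segments of the rationals serve equally well.

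One might therefore expect $SELF$ to be equivalent to $SINGLE$, since either class is learned from the first datum. The two are indeed weakly equivalent. However, we show that a class of recursive languages to which $SELF$ is strongly reducible must contain an infinite descending chain. Such a class cannot be learned with any finite bound on mind changes.

Our main result determines this loss at every ordinal level. Following Freivalds and Smith [12], we give the learner a counter that must decrease at each mind change. The counter ranges over a recursive well-ordering $A$, and the resulting level is called $\mathbf{TxtEx}[A]$. Every level has a self-referential strongly complete class. For recursive languages the situation is as follows.

* Strong hardness for $\mathbf{TxtEx}[A]$ costs exactly the passage from $A$ to $\omega\cdot A$ (Theorem 5). The lower bound holds even for nonrecursive languages, provided none of them computes the halting problem.
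* Strongly complete classes of recursive languages occur precisely at the order types $\omega^\omega\cdot\gamma$, for suitable presentations (Theorem 6). The reference to presentations cannot be dropped (Theorem 7).

For finite identification, that is, identification without mind changes, we obtain more. The strong degrees of its r.e. classes are those of r.e. equivalence relations under computable reducibility (Theorem 2). One such class, contained in $WIEHAGEN$, has no decidable counterpart even under weak equivalence (Theorem 8). Finally, $PATTERN$ is strongly hard for finite identification, but there is no least indexed family with this property (Theorem 9).

The closest earlier results are those of [14, 15] described above. Ordinal counters for languages were studied in [2, 16], and [16] connects them with intrinsic complexity. Luo and Schulte [17] and de Brecht and Yamamoto [9] treat mind changes and reductions topologically. Our lower bound has no counterpart for noncomputable operators, which reduce every finitely identifiable class strongly to $SINGLE$. The same collapse occurs for informants [15]. Belanger, Gao, Jain, Li, and Stephan [6] use r.e. equivalence relations in learning theory for a different purpose, the separation of success criteria.

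Section 2 fixes notation and treats counters, Section 3 recalls the reductions, and Section 4 contains the results.

## 2 Notation and Preliminaries

We follow Rogers [18]. Thus $\varphi$ is an acceptable programming system, $W_i$ is the domain of $\varphi_i$, and $i$ is a *grammar* for $W_i$. The finite part of $W_i$ enumerated in $s$ steps is $W_{i,s}$. We write $K$ for the halting problem, $D_i$ for the finite set with canonical index $i$, $\subset$ for proper inclusion, and $\triangle$ for symmetric difference. Tuples are coded so that no component exceeds the code.

A *class* is a set of r.e. languages. It is *r.e.* if it equals $\{W_{h(i)}\mid i\in N\}$ for some recursive $h$. It is an *indexed family* if it equals $\{L_i\mid i\in N\}$ with $x\in L_i$ decidable uniformly in $i$ and $x$. A class *avoids $K$* if $K\not\leq_T L$ for each of its members $L$. Every class of recursive languages avoids $K$.

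SEQ is the set of finite sequences over $N\cup\{\#\}$, identified with $N$ when convenient. A *text* is an infinite such sequence. The *content* of a sequence is the set of numbers in it, and a text is *for* its content. The initial segment of $T$ of length $n$ is $T[n]$. A machine *identifies* $L$ if, on each text for $L$, its conjectures converge to one grammar for $L$ [13].

The letters $A$ and $B$ denote recursive well-orderings of nonempty recursive sets, and $\mathrm{ot}(A)$ is the order type of $A$. Comparisons and minima of their elements refer to these orderings. The ordering $\omega\cdot A$ consists of the pairs $\langle a,n\rangle$ with $a\in A$ and $n\in N$, compared first by $a$ and then by $n$. Its type is $\omega\cdot\mathrm{ot}(A)$.

**Definition 1** An *$A$-machine* $(\mathbf M,c)$ is an algorithm that, on each $\sigma\in\mathrm{SEQ}$, outputs either "?" or a grammar $\mathbf M(\sigma)$ together with a counter $c(\sigma)\in A$. In the second case $\sigma$ is *active*. Whenever $\tau$ extends an active $\sigma$, we require that

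(a) $\tau$ is active and $c(\tau)\leq c(\sigma)$;

(b) if $\mathbf M(\tau)\neq\mathbf M(\sigma)$, then $c(\tau)<c(\sigma)$.

$\mathbf{TxtEx}[A]$ is the collection of classes all of whose members are identified by a single $A$-machine.

Write $n$ for the ordering $\{0,\dots,n-1\}$. Then $\mathbf{TxtEx}[1]$ is finite identification, and $\mathbf{TxtEx}[n+1]$ allows $n$ mind changes. More generally, an initial counter $\alpha$ in the sense of [2, 12] corresponds to an ordering of type $\alpha+1$. A machine for $\mathbf{TxtEx}[\omega]$ announces a finite bound along with its first conjecture.

Suppose $(\mathbf M,c)$ identifies $L$. The *rank* of $L$ is
$$r(L)=\min\{c(\sigma)\mid \sigma\text{ is active and }\mathrm{content}(\sigma)\subseteq L\}.$$
A sequence attaining this minimum is *final* for $L$. The following observation is standard.

**Lemma 1** *Suppose $(\mathbf M,c)$ identifies $L$ and $L'$.*

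*(a) If $\sigma$ is final for $L$, then $W_{\mathbf M(\sigma)}=L$.*

*(b) If $L\subset L'$, then $r(L')<r(L)$.*

PROOF. Extend $\sigma$ to a text for $L$. The counter cannot decrease after $\sigma$, so the conjecture cannot change. This gives (a). In (b), clearly $r(L')\leq r(L)$. Under equality, a sequence final for $L$ would also be final for $L'$, contradicting (a). ∎

We next give a way to convert one kind of counter into another.

**Definition 2** We write $A\sqsubseteq B$ if there are uniformly r.e. nonempty sets $X_a\subseteq B$, for $a\in A$, such that $a\mapsto\min X_a$ is strictly increasing.

In particular, $A\sqsubseteq B$ implies $\mathrm{ot}(A)\leq\mathrm{ot}(B)$.

**Lemma 2** *If $A\sqsubseteq B$, then $\mathbf{TxtEx}[A]\subseteq\mathbf{TxtEx}[B]$.*

PROOF. Given an $A$-machine $(\mathbf M,c)$, define a $B$-machine that starts with "?" and repeats its previous output except at the following *updates*. Suppose a nonempty $\sigma$ is active for $\mathbf M$, and some element of $X_{c(\sigma)}$ is enumerated within $|\sigma|$ steps. Let $b$ be the least such element. If the new machine has no counter yet, or its counter exceeds $b$, it outputs $(\mathbf M(\sigma),b)$.

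Consider a text for a language identified by $\mathbf M$, and let $a$ be the eventual value of $c$. An update made before $c$ reaches $a$ uses an element of some $X_{a'}$ with $a'>a$. It therefore leaves the new counter above $\min X_a$. Since $\min X_a$ is eventually enumerated, some update is made while $c$ has value $a$. Every such update copies the last conjecture of $\mathbf M$. ∎

## 3 Reductions and Completeness

An *operator* is an algorithmic map on SEQ that preserves the initial segment relation and has unbounded output length along every text. It thus maps infinite sequences to infinite sequences. A sequence of grammars is *admissible* for $T$ if it converges to a grammar for $\mathrm{content}(T)$.

**Definition 3** [15] $\mathcal L\leq_{\rm weak}\mathcal L'$ if there are operators $\Theta,\Psi$ such that, for every text $T$ for a member of $\mathcal L$,

(a) $\Theta(T)$ is a text for a member of $\mathcal L'$;

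(b) $\Psi$ maps every sequence admissible for $\Theta(T)$ to one admissible for $T$.

If, in addition, $\mathrm{content}(\Theta(T))$ depends only on $L=\mathrm{content}(T)$, we denote it by $\Theta(L)$ and write $\mathcal L\leq_{\rm strong}\mathcal L'$.

These are the **TxtEx** reductions of [15], and we use them at every level. In particular, no mind change bound is placed on $\Psi$. Both relations are transitive.

**Definition 4** A class $\mathcal H$ is *strongly hard* for $\mathbf{TxtEx}[A]$ if $\mathcal L\leq_{\rm strong}\mathcal H$ for all $\mathcal L\in\mathbf{TxtEx}[A]$. It is *strongly complete* if it also belongs to $\mathbf{TxtEx}[A]$. The weak notions are analogous.

A *set operator* is a map $\Gamma(X)=\{y\mid(\exists i)[\langle i,y\rangle\in R\wedge D_i\subseteq X]\}$ with $R$ r.e. It is monotone, it is induced by an operator on texts, and a grammar for $\Gamma(X)$ is computable from a grammar for $X$. The next facts are implicit in [15].

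**Proposition 1** *Let $\Theta,\Psi$ witness $\mathcal L\leq_{\rm weak}\mathcal L'$.*

*(a) $\Theta$ sends texts for different members of $\mathcal L$ to texts for different languages.*

*(b) If the reduction is strong, then $L\mapsto\Theta(L)$ agrees on $\mathcal L$ with a set operator and preserves proper inclusion.*

PROOF. If (a) failed, one constant sequence would be admissible for both images. Its image under $\Psi$ would then converge to a grammar for two different languages. For (b), note that $\Theta(L)$ is the union of $\mathrm{content}(\Theta(\sigma))$ over all $\sigma$ with $\mathrm{content}(\sigma)\subseteq L$, and apply (a). ∎

**Proposition 2** *If $\Gamma,\Gamma'$ are set operators and $\Gamma'(\Gamma(L))=L$ for all $L\in\mathcal L$, then $\mathcal L\equiv_{\rm strong}\{\Gamma(L)\mid L\in\mathcal L\}$.*

PROOF. In either direction, apply one of the two operators to the text and the other to each conjectured grammar. ∎

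## 4 Results

Section 4.1 supplies complete classes for all levels. Sections 4.2 and 4.3 prove the matching upper and lower bounds, and Section 4.4 derives the threshold $\omega^\omega$. Sections 4.5 and 4.6 return to finite identification.

### 4.1 Complete Classes

Let $SELF[A]$ consist of the nonempty languages $L\subseteq\{\langle a,e\rangle\mid a\in A,\ e\in N\}$ such that $W_e=L$ for every $\langle a,e\rangle\in L$ with least first component. For $A=1$ we omit the first component and obtain $SELF$.

**Theorem 1** *$SELF[A]$ is strongly complete for $\mathbf{TxtEx}[A]$. Moreover, every class in $\mathbf{TxtEx}[A]$ is strongly equivalent to a subclass of $SELF[A]$.*

PROOF. To identify $SELF[A]$, take the earliest datum $\langle a,e\rangle$ among those with least $a\in A$, and output $e$ with counter $a$.

Now let an $A$-machine $(\mathbf M,c)$ identify $\mathcal L$. The operator recursion theorem [8] gives a one-one recursive $p$ such that $W_{p(\sigma)}=\Gamma(W_{\mathbf M(\sigma)})$ for all active $\sigma$, where
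$$\Gamma(X)=\{\langle c(\tau),p(\tau)\rangle\mid\tau\text{ is active and }\mathrm{content}(\tau)\subseteq X\}.$$
Let $L\in\mathcal L$. The elements of $\Gamma(L)$ with least first component come from sequences $\sigma$ final for $L$. For these, Lemma 1 gives $W_{p(\sigma)}=\Gamma(L)$. Hence $\Gamma(L)\in SELF[A]$.

Since $p$ is one-one, $L$ is the union of $\mathrm{content}(\tau)$ over the active $\tau$ with $\langle c(\tau),p(\tau)\rangle\in\Gamma(L)$. So Proposition 2 applies. ∎

The first level can also be described without self-reference. For an r.e. equivalence relation $E$ on $N$, let $\mathcal L_E=\{[x]_E\mid x\in N\}$. This class is r.e., and it is identified from the first datum. Recall that $E\leq E'$ means that some recursive $f$ satisfies $x\,E\,y\Leftrightarrow f(x)\,E'\,f(y)$ for all $x,y$ (see [3]).

**Theorem 2**

*(a) $\mathcal L_E\leq_{\rm strong}\mathcal L_{E'}$ if and only if $E\leq E'$.*

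*(b) Every finitely identifiable class is strongly reducible to some $\mathcal L_E$. If the class is r.e., it is strongly equivalent to some $\mathcal L_E$.*

PROOF. (a) Given $f$, apply Proposition 2 to $\Gamma(X)=\bigcup_{x\in X}[f(x)]_{E'}$ and $\Gamma'(X)=f^{-1}(X)$. Conversely, given a strong reduction, let $f(x)$ be the first element enumerated in $\Theta([x]_E)$, and use Proposition 1.

(b) Let a $1$-machine $\mathbf M$ identify $\mathcal L$. Call active sequences $\sigma,\tau$ *linked* if $\mathrm{content}(\sigma)\subseteq W_{\mathbf M(\tau)}$ and $\mathrm{content}(\tau)\subseteq W_{\mathbf M(\sigma)}$. The links generate an r.e. equivalence relation $E$ on SEQ.

For $L\in\mathcal L$, let $\Gamma(L)$ be the set of active sequences with content in $L$. All of them are final for $L$. By Lemma 1, any two are linked, and any sequence linked to one of them is again in $\Gamma(L)$. Thus $\Gamma(L)$ is an $E$-class. The union of the contents of its members is $L$, so Proposition 2 applies.

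If $\mathcal L$ is r.e., then $\bigcup_{L\in\mathcal L}\Gamma(L)$ is an infinite r.e. set. Pulling $E$ back along a one-one enumeration of this set gives the last assertion. ∎

An r.e. equivalence relation $U$ is *universal* if $E\leq U$ for every r.e. equivalence relation $E$. The effective disjoint union of all such relations is universal, and so is provable equivalence in Peano arithmetic [7]. For any universal $U$, Theorem 2 shows that $\mathcal L_U$ is strongly complete for finite identification.

For contrast, we record that weak completeness never requires undecidable languages. The proof is the usual recording of a learner's history, as in [11, 15].

**Proposition 3** *Each $\mathbf{TxtEx}[A]$ has a weakly complete indexed family of finite languages.*

PROOF. A *history* is a nonempty sequence $(e_0,a_0),\dots,(e_k,a_k)$ with $a_0>\dots>a_k$ in $A$. Its language is the set of codes of its nonempty initial segments. To identify these languages, adopt a history from the data whenever it properly extends the one currently held, and use its last $a_k$ as counter.

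Given an $A$-machine, let $\Theta$ list the successive histories of its distinct outputs on the text. Let the $n$th term of $\Psi(g_0,g_1,\dots)$ be the last grammar of a longest history in $W_{g_n,n}$, or $0$ if there is none. These operators form a weak reduction. ∎

### 4.2 An Upper Bound

For $b\in B$, let $F_b=\{b'\in B\mid b'\geq b\}$, and put $COINIT[B]=\{F_b\mid b\in B\}$. This is an indexed family. It belongs to $\mathbf{TxtEx}[B]$, with the least datum seen serving as the counter.

**Theorem 3** *$COINIT[\omega\cdot A]$ is strongly hard for $\mathbf{TxtEx}[A]$.*

PROOF. Let an $A$-machine $(\mathbf M,c)$ identify $\mathcal L$. Reading sequences as numbers, define the set operator
$$\Gamma(X)=\bigcup\{F_{\langle c(\sigma),\sigma\rangle}\mid\sigma\text{ is active and }\mathrm{content}(\sigma)\subseteq X\}.$$
For $L\in\mathcal L$ we have $\Gamma(L)=F_{\langle r(L),\sigma_L\rangle}$, where $\sigma_L$ is the final sequence for $L$ with least code.

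To compute the $n$th term of $\Psi(g_0,g_1,\dots)$, find the least element $\langle a,\sigma\rangle$ of $\omega\cdot A$ in $W_{g_n,n}$ and output $\mathbf M(\sigma)$. Output $0$ if there is no such element or $\sigma$ is inactive. If the $g_n$ converge to a grammar for $\Gamma(L)$, these terms converge to $\mathbf M(\sigma_L)$, which is a grammar for $L$. ∎

### 4.3 A Matching Lower Bound

The factor $\omega$ in Theorem 3 is spent on choosing one final sequence among many. We now show that it cannot be saved. The idea is that deciding a minimal language in the image of a reduction would let us recognize that two source languages differ.

We use an r.e. equivalence relation due to Ershov [10] (see also [6, Example 7]):
$$x\sim y\iff D_x\triangle D_y\subseteq K.$$
For $a\in A$ and $x\in N$, let
$$Y_{a,x}=\{\langle a,y\rangle\mid y\sim x\}\cup\{\langle a',y\rangle\mid a'\in A,\ a'>a,\ y\in N\}.$$
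These languages form a class in $\mathbf{TxtEx}[A]$. Indeed, a learner can take the earliest datum $\langle a,x\rangle$ among those with least $a\in A$, and conjecture $Y_{a,x}$ with counter $a$.

**Lemma 3** *Suppose $\mathcal H$ avoids $K$ and is strongly hard for $\mathbf{TxtEx}[A]$. Then there are uniformly r.e. languages $H_{a,x}\in\mathcal H$, for $a\in A$ and $x\in N$, such that*

*(a) if $a<a'$, then $H_{a',y}\subset H_{a,x}$ for all $x,y$;*

*(b) for all $a,x$ there is a $y$ with $H_{a,y}\subset H_{a,x}$.*

PROOF. Take a strong reduction of the class above to $\mathcal H$, and put $H_{a,x}=\Theta(Y_{a,x})$. Proposition 1 gives uniform enumerability and (a). It also gives $H_{a,x}=H_{a,y}\Leftrightarrow x\sim y$.

Suppose (b) fails for $a,x$. Let $y_n$ be the canonical index of $D_x\triangle\{n\}$, so that $y_n\sim x$ exactly when $n\in K$. Since no $H_{a,y_n}$ is a proper subset of $H_{a,x}$,
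$$n\notin K\iff H_{a,y_n}\neq H_{a,x}\iff(\exists z)[z\in H_{a,y_n}\wedge z\notin H_{a,x}].$$
The last condition is r.e. relative to $H_{a,x}$. As $K$ itself is r.e., we get $K\leq_T H_{a,x}$, a contradiction. ∎

**Theorem 4** *If $\mathcal H$ avoids $K$ and is strongly hard for $\mathbf{TxtEx}[A]$, then $\mathcal H$ contains a strictly decreasing sequence of languages of length $\omega\cdot\mathrm{ot}(A)$.*

PROOF. For each $a$, Lemma 3(b) gives a strictly decreasing $\omega$-sequence among the $H_{a,x}$. By Lemma 3(a), these sequences can be concatenated in the order of $A$. ∎

Order types alone do not determine the power of a counter [1]. Our main theorem therefore compares the levels themselves, and it holds for all presentations.

**Theorem 5** *For all recursive well-orderings $A$ and $B$, the following are equivalent.*

*(a) Some indexed family in $\mathbf{TxtEx}[B]$ is strongly hard for $\mathbf{TxtEx}[A]$.*

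*(b) Some class of recursive languages in $\mathbf{TxtEx}[B]$ is strongly hard for $\mathbf{TxtEx}[A]$.*

*(c) Some class in $\mathbf{TxtEx}[B]$ that avoids $K$ is strongly hard for $\mathbf{TxtEx}[A]$.*

*(d) $\omega\cdot A\sqsubseteq B$.*

*(e) $\mathbf{TxtEx}[\omega\cdot A]\subseteq\mathbf{TxtEx}[B]$.*

PROOF. The implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) are immediate. Lemma 2 gives (d) $\Rightarrow$ (e), and Theorem 3 gives (e) $\Rightarrow$ (a).

For (c) $\Rightarrow$ (d), let a $B$-machine $(\mathbf M,c)$, with rank function $r$, identify the given class. Take the languages $H_{a,x}$ of Lemma 3 and define
$$X_{\langle a,0\rangle}=\{c(\sigma)\mid\sigma\text{ is active and }(\exists x)[\mathrm{content}(\sigma)\subseteq H_{a,x}]\},$$
$$X_{\langle a,n+1\rangle}=\{b\in B\mid(\exists b'\in X_{\langle a,n\rangle})[b'<b]\}.$$
These sets are uniformly r.e., and $\min X_{\langle a,0\rangle}=\min_x r(H_{a,x})$.

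Fix $a$, and choose $H_{a,x_0}\supset H_{a,x_1}\supset\cdots$ by Lemma 3(b). The ranks of these languages strictly increase, by Lemma 1. Induction on $n$ gives $r(H_{a,x_n})\in X_{\langle a,n\rangle}$. Hence every $X_{\langle a,n\rangle}$ is nonempty, and by definition
$$\min X_{\langle a,n\rangle}<\min X_{\langle a,n+1\rangle}.$$
If $a<a'$, Lemmas 3(a) and 1(b) give
$$\min X_{\langle a,n\rangle}\leq r(H_{a,x_n})<\min_y r(H_{a',y})=\min X_{\langle a',0\rangle}.$$
Thus $u\mapsto\min X_u$ is strictly increasing on $\omega\cdot A$. ∎

**Corollary 1** *To identify a class of recursive languages that is strongly hard for $n$ mind changes, a counter ordering of type at least $\omega\cdot(n+1)$ is necessary. For some such indexed family, this type suffices.*

We can now place the main classes of [15]. Recall that $FIN$ consists of the finite languages, $INIT$ of the finite initial segments of $N$, and $COSINGLE$ of the complements of singletons. All three are weakly complete for identification in the limit [15].

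**Corollary 2**

*(a) $COINIT$, $PATTERN$, and $WIEHAGEN$ are strongly hard for finite identification.*

*(b) None of $FIN$, $INIT$, $COSINGLE$, and $SINGLE$ is strongly hard for finite identification.*

*(c) Every class strongly equivalent to $SELF$ contains a Turing complete language.*

PROOF. Part (a) follows from Theorem 3 with $A=1$ and the strong equivalence of these three classes [15, Corollary 1 and Theorem 6]. The classes in (b) have no infinite descending chain, so Theorem 4 applies. For (c), the members of $SELF$ are nonempty and pairwise disjoint. By Proposition 1, a class strongly reducible to $SELF$ has no proper inclusions. Now apply Theorems 1 and 4. ∎

### 4.4 The Threshold $\omega^\omega$

Taking $B=A$ in Theorem 5 decides which levels have decidable complete classes.

**Theorem 6**

*(a) $\mathbf{TxtEx}[A]$ has a strongly complete class avoiding $K$ if and only if $\mathbf{TxtEx}[\omega\cdot A]=\mathbf{TxtEx}[A]$. In that case it has a strongly complete indexed family.*

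*(b) Let $\alpha>0$ be a recursive ordinal. Some $A$ of type $\alpha$ satisfies the conditions in (a) if and only if $\alpha=\omega^\omega\cdot\gamma$ for some $\gamma$.*

PROOF. Part (a) follows from Theorem 5, since $A\sqsubseteq\omega\cdot A$ always holds.

If $A$ has type $\alpha$ and satisfies these conditions, Theorem 5(d) gives $\omega\cdot\alpha=\alpha$. Multiplying on the left by $\omega$ replaces each exponent $\beta$ in the Cantor normal form of $\alpha$ by $1+\beta$. So every exponent is infinite, which means that $\alpha=\omega^\omega\cdot\gamma$.

Conversely, let $Z$ be a recursive well-ordering of type $\gamma$. The polynomials $q(t)$ with coefficients in $N$, ordered by eventual domination, have type $\omega^\omega$. Let $A$ consist of the pairs $\langle z,q\rangle$ with $z\in Z$, compared first by $z$. Then $A$ has type $\alpha$, and
$$\langle\langle z,q\rangle,n\rangle\mapsto\langle z,\ t\,q(t)+n\rangle$$
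is a recursive isomorphism from $\omega\cdot A$ onto $A$. Hence $\omega\cdot A\sqsubseteq A$. ∎

**Corollary 3** *If $\mathrm{ot}(A)$ is a successor or is below $\omega^\omega$, then every strongly complete class for $\mathbf{TxtEx}[A]$ contains a Turing complete language.*

This covers every level defined by a fixed initial counter, finite or transfinite. At $\omega^\omega$ itself the presentation matters.

**Theorem 7** *There is an $A$ of type $\omega^\omega$ such that no strongly complete class for $\mathbf{TxtEx}[A]$ avoids $K$.*

PROOF. Let $S$ be hypersimple, and put $d(e)=\min\{z\geq e\mid z\notin S\}$. Then $d$ has no recursive upper bound. Let $A$ consist of the pairs $\langle e,q\rangle$ with $q=0$ or $\deg q<d(e)$, ordered as in the preceding proof. This set is r.e., so after renumbering along a one-one enumeration it is a recursive well-ordering. Its $e$th part, the pairs with first component $e$, has type $\omega^{d(e)}$. Hence $\mathrm{ot}(A)=\omega^\omega$.

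Suppose sets $X_u$ witness $\omega\cdot A\sqsubseteq A$. The element $a_e=\langle e+1,0\rangle$ has position at least $\omega^{d(e)}$ in $A$. So $\langle a_e,0\rangle$ has position at least $\omega^{d(e)+1}$ in $\omega\cdot A$, and every element of $X_{\langle a_e,0\rangle}$ has at least that position in $A$.

Each of the parts $0,\dots,d(e)$ has type at most $\omega^{d(e)}$, so together they have type below $\omega^{d(e)+1}$. The first element enumerated in $X_{\langle a_e,0\rangle}$ therefore lies in a part with number greater than $d(e)$. This gives a recursive upper bound on $d$, a contradiction. Theorem 5 completes the proof. ∎

### 4.5 A Subclass of $WIEHAGEN$

By Proposition 3, every level has a weakly complete class of recursive languages. Nevertheless, some weak degrees contain no class of recursive languages, already at the first level. The orbit argument below is modelled on the proof by Andrews and Sorbi [3] that dark equivalence relations are self-full.

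**Theorem 8** *There is an r.e. class $\mathcal C\subseteq SELF\subseteq WIEHAGEN$ such that every class weakly equivalent to $\mathcal C$ contains a Turing complete language.*

PROOF. Let $S$ be a Turing complete simple set [18]. Let $E$ be the equivalence relation whose classes are $S$ and the singletons outside $S$. By Theorem 1 and its proof, $\mathcal L_E$ is strongly equivalent to an r.e. subclass of $SELF$. So it suffices to treat $\mathcal L_E$.

Let $\Theta$ and $\Theta'$ be the text operators of weak reductions from $\mathcal L_E$ to $\mathcal H$ and from $\mathcal H$ to $\mathcal L_E$. We first show that the reduction using $\Theta$ is strong.

Put $\Delta=\Theta'\circ\Theta$. For $L,L'\in\mathcal L_E$, write $\pi(L')=L$ if $\Delta$ sends some text for $L$ to a text for $L'$. By Proposition 1(a), $\pi$ is a partial function. Suppose $\Theta$ sends two texts for some $L$ to different languages. Then so does $\Delta$, and there are $L_1\neq L_2$ with $\pi(L_1)=\pi(L_2)=L$. These cannot both be periodic under $\pi$, since a common period $m$ would give $L_1=\pi^{m-1}(L)=L_2$.

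Say $L_1$ is not periodic, and let $T$ be a recursive text for it. The texts $T,\Delta(T),\Delta^2(T),\dots$ have pairwise different contents. Indeed, equality at positions $i<j$ would give $\pi^{j-i}(L_1)=L_1$. At most one of these contents is $S$. The first numbers of the remaining texts form an infinite r.e. set disjoint from $S$, contradicting simplicity. Hence the reduction is strong.

Next, $\mathcal H$ has no proper inclusions. Suppose $H\subset H'$ in $\mathcal H$. Choose $\sigma$ with content in $H$ such that $\Theta'(\sigma)$ has nonempty content, and extend $\sigma$ to texts for $H$ and for $H'$. Their images are texts for intersecting, and therefore equal, members of $\mathcal L_E$. This contradicts Proposition 1(a).

It follows that $x\notin S$ exactly when $\Theta([x]_E)\not\subseteq\Theta(S)$. By Proposition 1(b), this condition is r.e. relative to $\Theta(S)$. Thus $S\leq_T\Theta(S)$. ∎

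### 4.6 No Least Hard Indexed Family

Corollary 2 and Theorem 4 suggest that $PATTERN$ might be the least indexed family strongly hard for finite identification. It is not. Thus the descending chain in Theorem 4 cannot in general be upgraded to a reduction from $COINIT$.

**Theorem 9** *Let $\mathcal H$ be an indexed family strongly hard for finite identification. There is an indexed family $\mathcal H'$, identifiable in the limit and strongly hard for finite identification, such that $\mathcal H\not\leq_{\rm weak}\mathcal H'$.*

PROOF. We arrange that long chains in $\mathcal H'$ share only very large numbers.

*Choice of blocks.* Write $\mathcal H=\{H_i\mid i\in N\}$. It has arbitrarily long chains by Theorem 4, and inclusion between its members is decidable in $K$. So there is a $K$-recursive function $j$ such that $H_{j(n)}$ is the smallest member of a chain of $n+2$ languages in $\mathcal H$. Let $f(n)$ be the largest defined value of $\varphi_e(j(n))$ with $e\leq n$, or $0$ if there is none. Then $f\leq_T K$, so $f$ is the limit of a recursive sequence $f_t$.

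Enumerate a set $S$ as follows, starting from $S_0=\emptyset$. Let $z_{0,t}<z_{1,t}<\cdots$ list the complement of $S_t$. At stage $t+1$, enumerate $z_{n,t}$ for the least $n$ with $1\leq n\leq t$ and $z_{n,t}\leq f_t(n)$, if there is one. By induction on $n$, each $z_{n,t}$ reaches a limit $z_n$, with $z_0=0$ and $z_n>f(n)$ for $n\geq1$. Call the intervals $[z_n,z_{n+1})$ *blocks*.

Put $\ell_t(y)=\max\{z\leq y\mid z\notin S_t\}$. This value is nonincreasing in $t$, and its limit $\ell(y)$ is the left endpoint of the block of $y$. A *mark of $y$* is a triple $\langle0,y,t\rangle$ with $t=0$ or $\ell_t(y)\neq\ell_{t-1}(y)$. The marks form a recursive set, and the last mark of $y$ satisfies $\ell_t(y)=\ell(y)$. Define the set operator
$$\Gamma(X)=\{\text{marks }\langle0,y,t\rangle\mid y\in X\ \vee\ (\exists x\in X)[x<\ell_t(y)]\}.$$

*Definition of $\mathcal H'$.* Let $U$ be a universal r.e. equivalence relation. Take an increasing recursive approximation of $U$ by equivalence relations $U_t$ in which every number above $t$ forms a singleton class. Put
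$$C_{x,t}=\{y\mid y\,U_t\,x\ \wedge\ \ell_t(y)\leq x\}.$$
These finite sets contain $x$ and increase with $t$. They stabilize at the finite set $C_x=\{y\in[x]_U\mid\ell(y)\leq x\}$. We have $\min C_x=\min[x]_U$. We also have $\Gamma(C_x)=\Gamma([x]_U)$, because every mark of a $y$ with $\ell(y)>x$ is already in $\Gamma(\{x\})$.

For each pair $x,t$ with $\min C_{x,t}=x$, put into $\mathcal H'$ the language
$$J_{x,t}=\Gamma(C_{x,t})\cup\{\langle1,x,s\rangle\mid s\text{ is the first stage after }t\text{ with }C_{x,s}\neq C_{x,t}\}.$$
Membership is uniformly decidable, so $\mathcal H'$ is an indexed family. Call $x$ the *base* of $J_{x,t}$. It is the least second component of any element of $J_{x,t}$. Call the language *permanent* if no such $s$ exists, and *abandoned* otherwise. The permanent languages are exactly the sets $\Gamma([x]_U)$, with base $\min[x]_U$.

Thus $\Gamma$ maps $\mathcal L_U$ into $\mathcal H'$. From a grammar for an image we can find its base in the limit, and hence a grammar for the original $U$-class. So $\mathcal L_U\leq_{\rm strong}\mathcal H'$, and $\mathcal H'$ is strongly hard by Theorem 2.

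The language $J_{x,t}$ is determined by $x$ and $C_{x,t}$, so each base has only finitely many languages. A language containing $v$ has base at most $v$. Hence each number lies in only finitely many members of $\mathcal H'$. By Angluin [5], an indexed family of nonempty languages with this property is identifiable in the limit.

*Chains in $\mathcal H'$.* An abandoned language is maximal under inclusion, since its element $\langle1,x,s\rangle$ belongs to no other member of $\mathcal H'$. Two permanent languages with different bases $x,x'$ in one block are incomparable. Indeed, $x'\notin[x]_U$ and $\ell(x')\leq x$, so the last mark of $x'$ lies in $\Gamma([x']_U)-\Gamma([x]_U)$. The same holds with $x$ and $x'$ exchanged.

Let $n\geq1$ and $v\leq f(n)$. The numbers up to $v$ meet at most $n$ blocks. Therefore a chain in $\mathcal H'$ whose members all contain $v$ has at most $n+1$ members.

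*Failure of reduction.* Suppose $\Theta,\Psi$ witness $\mathcal H\leq_{\rm weak}\mathcal H'$. Fix uniformly recursive texts $T_i$ for $H_i$, and choose $e$ such that $\varphi_e(i)$ is the first number in $\Theta(T_i)$. Take $n>e$ and put $v=\varphi_e(j(n))$, so that $v\leq f(n)$. Let
$$H_{j(n)}=L_0\subset L_1\subset\dots\subset L_{n+1}$$
be a chain in $\mathcal H$. Choose an initial segment $\sigma_0$ of $T_{j(n)}$ with $v\in\mathrm{content}(\Theta(\sigma_0))$.

For $k=0,\dots,n+1$, extend $\sigma_k$ to a text $T$ for $L_k$, and put $L'_k=\mathrm{content}(\Theta(T))$. Then choose an initial segment $\sigma_{k+1}$ of $T$, extending $\sigma_k$, so long that every member of $\mathcal H'$ including $\mathrm{content}(\Theta(\sigma_{k+1}))$ includes $L'_k$. This is possible because only finitely many members contain $v$.

We obtain $L'_0\subseteq\dots\subseteq L'_{n+1}$, and the inclusions are proper by Proposition 1(a). This is a chain of $n+2$ languages containing $v$, a contradiction. ∎

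## 5 Conclusion

The exchange of undecidable languages for decidable ones, which succeeds for Wiehagen's class and for the strongly complete degree, fails already for finite identification. Under a mind change bound its worst-case cost is exactly multiplication of the counter ordering by $\omega$ on the left. The least order type at which this cost can vanish is $\omega^\omega$.

We have treated only the reductions for identification in the limit. We do not know the corresponding cost for learning with anomalies or for vacillatory learning. Theorem 9 also leaves open whether some indexed family is minimal among those strongly hard for finite identification.
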